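# How Much Can a Flat-Seeking Posterior Overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness-aware posterior of Nguyen et al. replaces the training loss by its maximum over a ball of radius $\rho$. It is motivated by a bound of the form "training loss plus sharpness plus a remainder", where the remainder is vacuous once the dimension $k$ exceeds the sample size $n$. We determine how far this bound can be improved for the posterior itself, in expectation, for convex $G$-Lipschitz losses and a Gaussian prior of variance $\tau^2$. At inverse temperature $\lambda$, the standard posterior has a worst-case generalization gap of order $\eta=G^2\lambda\tau^2/n$. We prove that, for $\rho\le G\lambda\tau^2$, the worst-case gap of the sharpness-aware posterior has order

$$\eta+\sqrt{\eta\,G\rho\,\min\{1,\sqrt{k/n},\lambda G\rho/n\}}.$$

The upper and lower bounds match up to constants when $k\ge n$, and up to a factor $\log^{1/4}(4k)$ in general. Seeking flatness can thus turn a rate of $1/n$ into $n^{-3/4}$ in one dimension, and into $n^{-1/2}$ in dimension $n$. We also prove the dimension-free bound $O(\eta+\sqrt{\eta\cdot\text{sharpness}})$ and show that its square-root term is necessary. The upper bounds extend, with one extra term, to mildly nonconvex losses.

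## 1 Introduction

A Bayesian Neural Network (BNN) predicts with models drawn from a posterior distribution over its parameters. The standard posterior weighs each model by its prior density and its training loss. How much its samples overfit depends on how far one training example can move this distribution. For convex Lipschitz losses and a Gaussian prior, that influence is of order $1/n$ in every dimension when the effective weight decay is fixed [3].

Flat minimizers are widely believed to generalize better than sharp ones. Building on sharpness-aware minimization (SAM) [2], Nguyen et al. [1] bound the general loss of a distribution over models by its empirical loss, its sharpness, and a remainder. Minimizing this bound with a Kullback–Leibler (KL) penalty gives their *sharpness-aware (SA) posterior*. However, the remainder is at least of order $\sqrt{k/n}$. The bound therefore says nothing about overparameterized models, and it does not compare the SA posterior with the standard one.

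The usual stability argument does not settle the comparison. In the likelihood of [1], all examples are evaluated at one worst-case perturbation, which depends on the entire training set. Changing one example can switch this perturbation, and with it the gradients contributed by all the other examples.

In this paper, we measure the cost of this dependence. Theorem 3.1 bounds it, Theorem 3.2 constructs problems that attain the bound, and Theorem 3.3 shows that the cost can appear in the test loss. All results concern Lipschitz losses, Gaussian priors and exact inner maximization, and they hold in expectation over the training set. Our contributions are as follows:

- For convex losses and $\rho\le G\lambda\tau^2$, we find the worst-case gap of the SA posterior as a function of the sample size, dimension, radius, temperature and prior variance, up to a factor $\log^{1/4}(4k)$. It can exceed the worst-case gap of the standard posterior by a factor of order $\sqrt n$.
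- For the SA posterior and convex losses, we replace the remainder of [1] by the dimension-free quantity $O(\eta)$. More generally, the sharpness can be given any weight $\kappa\in(0,1]$ at the price of a remainder $O(\eta/\kappa)$. For $k\ge n$, sufficiently cold posteriors and $\kappa\ge n^{-1/2}$, no smaller order is valid for all radii.
- We extend the upper bounds to mildly nonconvex losses, including those of sufficiently wide smooth two-layer networks with fixed output weights. The sharpness bound and the test-loss example also hold for factorized Gaussian variational inference.

## 2 Related Work

### 2.1 Bayesian Neural Networks

**Standard posteriors:** Gopi, Lee and Liu [3] prove the dimension-free $O(\eta)$ bound for regularized Gibbs distributions, extending the stability of regularized risk minimization [5]. This is our baseline. Their proof uses that one example changes the empirical objective by an $O(G/n)$-Lipschitz function, which fails for the sharpness-aware objective. Wang and Yang [10] treat standard Gibbs posteriors through singular learning theory.

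**Flat posteriors:** Möllenhoff and Khan [12] interpret SAM as a relaxation of the Bayesian objective, and Lim et al. [11] study flatness in Bayesian model averaging. We know of no earlier matching bounds on the generalization gap of the posterior in [1].

### 2.2 Flat Minima

The closest work is that of Schliserman, Vansover-Hager and Koren [4]. For smooth convex losses, they show that some minimizers of the sharpness-aware loss overfit, and they give nearly matching bounds for two gradient methods. Their examples use dimension exponential in $n$. We borrow their idea of letting the inner maximizer steer the learner, and Feldman's [6] use of nearly orthogonal vectors. Our setting needs a different construction, since a strongly log-concave posterior leaves no minimizer to choose and no trajectory to control. Our examples have dimension $O(n)$. Other analyses of SAM iterates assume strong convexity [13] or interpolation [14].

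Generalization in minimax problems is studied in [7, 8], where the inner problem is concave. Here the inner problem maximizes a convex function. Lemma A.4 adapts the usual comparison of two neighboring saddle points [7]. Lei [9] combines stability with proximal maps to transfer stationarity to the population loss. Lemma A.5 follows that idea, with a logarithmic barrier in place of the quadratic penalty.

## 3 Proposed Framework

Section 3.1 fixes the setting, Section 3.2 states the main results, and Section 3.3 treats variational inference. All proofs are in Appendix A.

### 3.1 Problem Setting and Motivation

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$. Let $\ell(\theta,z)$ be a measurable loss, with $\theta\in\mathbb R^k$ and $\mathbb E|\ell(0,z)|<\infty$. The general, empirical and sharpness-aware losses are

$$L_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad L_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i),\qquad F_S(\theta)=\max_{\|\epsilon\|\le\rho}L_S(\theta+\epsilon).$$

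For a distribution $\mathbb Q$ over models, we write $L(\mathbb Q)=\mathbb E_{\theta\sim\mathbb Q}L(\theta)$. With the prior $\mathbb P=\mathcal N(0,\tau^2I)$, the standard and SA posteriors are

$$d\mathbb Q_S\propto e^{-\lambda L_S}d\mathbb P,\qquad d\mathbb Q_S^{SA}\propto e^{-\lambda F_S}d\mathbb P.$$

The bound in [1, Theorem 3.2] states that, with high probability and for all $\mathbb Q$ on a compact parameter set,

$$L_{\mathcal D}(\mathbb Q)\le L_S(\mathbb Q)+\mathbb E_{\mathbb Q}[F_S-L_S]+\text{remainder}.\tag{1}$$

It assumes that Gaussian smoothing does not decrease the general loss. Convex losses satisfy this condition by Jensen's inequality, which makes them a natural class in which to test (1). We study the two quantities

$$\mathrm{gap}=\mathbb E_S\big[L_{\mathcal D}(\mathbb Q_S^{SA})-L_S(\mathbb Q_S^{SA})\big],\qquad \mathrm{sharp}=\mathbb E_S\,\mathbb E_{\mathbb Q_S^{SA}}[F_S-L_S].$$

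Define the effective weight decay and the baseline rate by

$$\alpha=\frac1{\lambda\tau^2},\qquad \eta=\frac{G^2}{\alpha n}.$$

**Standing assumption.** Every $\ell(\cdot,z)$ is $G$-Lipschitz and $\beta$-weakly convex, meaning that $\ell(\cdot,z)+\frac\beta2\|\cdot\|^2$ is convex, where $0\le\beta\le\alpha/2$.

A *convex problem* is a pair $(\ell,\mathcal D)$ satisfying this assumption with $\beta=0$. Note that $0\le\mathrm{sharp}\le G\rho$. The gap of the standard posterior is at most $4\eta$ (Lemma A.1), and a linear loss attains $\eta$. The letters $c,C$ denote positive universal constants, which are far from optimized.

### 3.2 Our Theory Development

We first bound the extra overfitting caused by the shared perturbation.

**Theorem 3.1.** *Under the standing assumption,*

$$|\mathrm{gap}|\le C\big(\eta+\sqrt{\eta M}\big),\qquad M=\min\Big\{\mathrm{sharp}+\beta\rho^2,\ \ G\rho,\ \ G\rho\sqrt{\tfrac{k\log(4k)}n},\ \ \tfrac{\lambda G^2\rho^2}n\Big\}.$$

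The proof has two parts. First, one example can move the posterior far only if the *perturbed* model overfits. Second, this overfitting is at most a constant times the sharpness plus the movement itself, when the loss is convex. Solving the resulting quadratic inequality gives the square root.

Our main result shows that the square root is necessary, together with its dependence on the dimension and the temperature.

**Theorem 3.2.** *For all $n,k\ge1$, all $G,\lambda,\tau>0$ and all $0\le\rho\le G\lambda\tau^2$, there is a convex problem on $\mathbb R^k$ with*

$$\mathrm{gap}\ge c\big(\eta+\sqrt{\eta H}\big),\qquad H=G\rho\,\min\Big\{1,\sqrt{\tfrac kn},\tfrac{\lambda G\rho}n\Big\}.$$

We always have $M\le H\sqrt{\log(4k)}$, and $M\le H$ when $k\ge n$. The two theorems therefore give the characterization stated in the abstract.

The construction surrounds the prior mean with exponentially many linear walls. Posterior samples rarely reach them, but the worst-case perturbation does. It selects the wall that best matches the sampling noise in $S$, and the slope of that wall pushes the posterior toward fitting the noise.

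A large gap could come merely from a small training loss. The next theorem shows that the test loss can suffer too, even when the prior is centered at a perfect model.

**Theorem 3.3.** *There is a universal constant $C_0$ with the following property. If $k\ge13n$, $\lambda\eta\ge n$ and $C_0\eta\le G\rho\le n\eta$, then some convex problem with $\ell\ge0$ and $\ell(0,\cdot)=0$ satisfies*

$$\mathbb E_SL_{\mathcal D}(\mathbb Q_S)\le23\eta,\qquad \mathbb E_SL_{\mathcal D}(\mathbb Q_S^{SA})\ge\mathrm{gap}\ge c\sqrt{\eta\,G\rho}.$$

We can now say how far a bound of the form (1) can be improved for the SA posterior.

**Corollary 3.4.** *For every convex problem, every $\rho\ge0$ and every $\kappa\in(0,1]$,*

$$\mathbb E_SL_{\mathcal D}(\mathbb Q_S^{SA})\le\mathbb E_SL_S(\mathbb Q_S^{SA})+\kappa\cdot\mathrm{sharp}+C\eta/\kappa.$$

*Conversely, let $k\ge n$, $\lambda\eta\ge n$ and $n^{-1/2}\le\kappa\le1$. If a number $r$ can replace $C\eta/\kappa$ for all radii and all convex problems on $\mathbb R^k$, then $r\ge c\eta/\kappa$.*

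Taking $\kappa=1$ gives (1) in expectation, with a remainder that depends on neither $k$ nor $\rho$.

### 3.3 The Variational Approach

The variational method of [1] minimizes $\lambda\mathbb E_qF_S+KL(q,\mathbb P)$ over a family of distributions $q$. Let $q_S$ be the minimizer among Gaussians with diagonal covariance.

**Theorem 3.5.** *Replace $\mathbb Q_S^{SA}$ by $q_S$, also in the definitions of $\mathrm{gap}$ and $\mathrm{sharp}$. Then Theorem 3.1 holds with the last entry of $M$ omitted, and Theorem 3.3 holds as stated.*

## 4 Examples

**Worst-case rates:** Take $G=\rho=1$ and $\tau^2=1/\lambda$, so that $\eta=1/n$. The table gives the order of the largest gap over convex problems. The first three rows include the untempered case $\lambda=n$.

| Regime | Standard posterior | SA posterior |
|---|---|---|
| $\lambda\ge n$, $k=1$ | $n^{-1}$ | $n^{-3/4}$ |
| $\lambda\ge n$, $k\le n$ | $n^{-1}$ | $k^{1/4}n^{-3/4}$, up to $\log^{1/4}(4k)$ |
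| $\lambda\ge n$, $k\ge n$ | $n^{-1}$ | $n^{-1/2}$ |
| $1\le\lambda\le n$, $k\ge n$ | $n^{-1}$ | $\sqrt\lambda/n$ |

For $\lambda\ge n^2$, $k\ge13n$ and large $n$, Theorem 3.3 gives a single problem on which the two test losses are $O(1/n)$ and $\Omega(n^{-1/2})$.

**Wide networks:** Let $f_\theta(x)=N^{-1/2}\sum_{j=1}^Na_j\phi(\langle\theta_j,x\rangle)$, with fixed signs $a_j$, inputs $\|x\|\le1$, and $|\phi'|,|\phi''|\le1$. Then $\|\nabla_\theta f\|\le1$ and $\|\nabla_\theta^2f\|\le N^{-1/2}$. As in [15], the logistic loss has $G=1$ and $\beta=N^{-1/2}$. For $N\ge4/\alpha^2$, Theorem 3.1 gives

$$|\mathrm{gap}|\le C\Big(\eta+\sqrt{\eta\,(\mathrm{sharp}+\rho^2/\sqrt N)}\Big).$$

## 5 Conclusion

For convex Lipschitz losses and Gaussian priors, the SA posterior satisfies a dimension-free, in-expectation version of the bound that motivated it. It can nevertheless overfit polynomially more than the standard posterior, and we have determined by how much when $\rho\le G\lambda\tau^2$, up to a factor $\log^{1/4}(4k)$. The lower bounds use constructed losses, so they do not contradict the empirical gains reported in [1]. We leave open the logarithmic factor for $k<n$, high-probability versions, and the one-step approximation of the inner maximum used in practice.

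## A Theoretical Development

Replacing $(\ell,\lambda)$ by $(t\ell,\lambda/t)$ leaves the posteriors unchanged. It multiplies $G,\alpha,\beta,\eta,M,H$, the gap and the sharpness by $t$. We may therefore normalize $G$.

Put $U_S=F_S+\frac\alpha2\|\cdot\|^2$, so that $\mathbb Q_S^{SA}$ has density proportional to $e^{-\lambda U_S}$. As a maximum of such functions, $F_S$ is $G$-Lipschitz and $\beta$-weakly convex. Hence $U_S$ is $(\alpha/2)$-strongly convex. A $\beta$-weakly convex function $L$ has at every point $p$ a *subgradient* $g$, meaning that

$$L(w)\ge L(p)+\langle g,w-p\rangle-\tfrac\beta2\|w-p\|^2\quad\text{for all }w.\tag{2}$$

We use three standard inequalities.

- **Poincaré [16].** If $W$ is $m$-strongly convex and $f$ is $1$-Lipschitz, then $\mathrm{Var}f\le1/m$ under the density proportional to $e^{-W}$.
- **Efron–Stein [17].** If $S^{(i)}$ is $S$ with $z_i$ resampled, then $\mathrm{Var}f(S)\le\frac12\sum_i\mathbb E(f(S)-f(S^{(i)}))^2$.
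- **Dudley [17].** For a class of functions bounded by $\rho$ with sup-norm covering numbers $N(t)$, the expected largest difference between empirical and true means is at most $Cn^{-1/2}\int_0^\rho\sqrt{1+\log N(t)}\,dt$.

### A.1 Proof of the Upper Bound

In this subsection $G=1$. Let $\tilde S$ be $S$ with $z_1$ replaced by an independent copy $\tilde z_1$. The function $\psi=\ell(\cdot,z_1)-\ell(\cdot,\tilde z_1)=n(L_S-L_{\tilde S})$ is $2$-Lipschitz.

**Lemma A.1.** *For every $1$-Lipschitz $f$,*

$$\big|\mathbb E_{\mathbb Q_{\tilde S}^{SA}}f-\mathbb E_{\mathbb Q_S^{SA}}f\big|\le4\eta+3\sqrt{\eta\lambda\rho^2/n}.$$

*The same bound holds for $|\mathrm{gap}|$.*

*Proof.* Let $\mathbb Q_t$ have density proportional to $\exp(-\lambda[(1-t)U_S+tU_{\tilde S}])$, for $t\in[0,1]$. Then

$$\tfrac d{dt}\mathbb E_{\mathbb Q_t}f=\lambda\,\mathrm{Cov}_{\mathbb Q_t}(f,F_S-F_{\tilde S}).$$

By the Poincaré inequality, $f$ and $\psi$ have standard deviations at most $\sqrt2\tau$ and $2\sqrt2\tau$. The number $n(F_S-F_{\tilde S})(\theta)$ lies between the minimum and maximum of $\psi$ on the ball of radius $\rho$ around $\theta$. It is thus within $2\rho$ of $\psi(\theta)$. The derivative is therefore at most $\frac\lambda n\sqrt2\tau(2\sqrt2\tau+2\rho)$ in absolute value, which proves the first claim.

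By exchangeability, the gap is the expectation of the displayed difference with $f=\ell(\cdot,z_1)$. ∎

This proves the bound for the last entry of $M$. It also covers $\rho=0$, which is the standard posterior. From now on $\rho>0$.

Both $\mathrm{gap}$ and $\mathrm{sharp}$ are expectations of bounded functions of $n+1$ independent examples, and these functions do not depend on $\mathcal D$. Replace $\mathcal D$ by empirical measures of growing size and apply the law of large numbers for V-statistics. This shows that we may assume that $\mathcal D$ has finite support.

**Definition A.2.** A *monotone coupling* is a family $(\theta_S)$ of random vectors on one probability space, indexed by the unordered samples. Each $\theta_S$ has a density and a finite second moment, and for all fixed $S,S'$,

$$\mathbb E\big\langle\nabla U_S(\theta_S)-\nabla U_{S'}(\theta_{S'}),\ \theta_S-\theta_{S'}\big\rangle\le0.$$

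The gradients exist almost surely by Rademacher's theorem.

**Lemma A.3.** *There is a sequence of monotone couplings along which $\mathbb Ef(\theta_S)\to\mathbb E_{\mathbb Q_S^{SA}}f$ for every $S$ and every Lipschitz $f$.*

*Proof.* Let $\zeta$ have a smooth symmetric density supported in the ball of radius $\varepsilon$. Put $\hat U_S(w)=\mathbb EF_S(w+\zeta)+\frac\alpha2\|w\|^2$. Drive the finitely many Langevin equations

$$d\vartheta_S=-\nabla\hat U_S(\vartheta_S)\,dt+\sqrt{2/\lambda}\,dB_t$$

by one Brownian motion. Each $\hat U_S$ is strongly convex with a Lipschitz gradient. The joint process is therefore a strict contraction in the Wasserstein-2 distance, and it has a stationary law with finite second moments. Its marginals have densities proportional to $e^{-\lambda\hat U_S}$. The noise cancels in differences, so under this law

$$0=\tfrac d{dt}\tfrac12\mathbb E\|\vartheta_S-\vartheta_{S'}\|^2=-\mathbb E\big\langle\nabla\hat U_S(\vartheta_S)-\nabla\hat U_{S'}(\vartheta_{S'}),\vartheta_S-\vartheta_{S'}\big\rangle.$$

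Set $\theta_S=\vartheta_S+\zeta$, with one independent $\zeta$ for all $S$. Since $\nabla\hat U_S(w)=\mathbb E\nabla U_S(w+\zeta)$, this is a monotone coupling. Convergence as $\varepsilon\to0$ follows from $|\hat U_S-U_S|\le\varepsilon$ and $\|\zeta\|\le\varepsilon$. ∎

Fix a monotone coupling independent of the data. Write $\theta=\theta_S$ and $\tilde\theta=\theta_{\tilde S}$. Let $\epsilon,\tilde\epsilon$ be maximizing perturbations in $F_S(\theta)$ and $F_{\tilde S}(\tilde\theta)$, chosen by one measurable rule that ignores the order of the sample. Define

$$\delta^2=\mathbb E\|\theta-\tilde\theta\|^2,\qquad s=\mathbb E(F_S-L_S)(\theta),\qquad\Delta=\mathbb E(L_S-L_{\mathcal D})(\theta+\epsilon).$$

Exchangeability gives

$$|\mathbb E(L_{\mathcal D}-L_S)(\theta)|=|\mathbb E[\ell(\tilde\theta,z_1)-\ell(\theta,z_1)]|\le\delta.\tag{3}$$

It remains to bound $\delta$, which we may assume to be positive.

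**Lemma A.4.** $\delta^2\le\eta(8\delta+4\Delta)$.

*Proof.* Let $g$ be a subgradient of $L_S$ at $\theta+\epsilon$. For all $w$,

$$F_S(w)\ge L_S(w+\epsilon)\ge F_S(\theta)+\langle g,w-\theta\rangle-\tfrac\beta2\|w-\theta\|^2.$$

Hence $g=\nabla F_S(\theta)$ almost surely. Taking $w=\tilde\theta$ and using $F_S(\theta)\ge L_S(\theta+\tilde\epsilon)$, we get

$$\langle\nabla F_S(\theta),\tilde\theta-\theta\rangle\le L_S(\tilde\theta+\epsilon)-L_S(\theta+\tilde\epsilon)+\tfrac\beta2\|\theta-\tilde\theta\|^2.$$

Add the same inequality with the two samples exchanged, take expectations, and apply Definition A.2. This gives

$$(\alpha-\beta)\delta^2\le\tfrac1n\mathbb E\big[\psi(\tilde\theta+\epsilon)-\psi(\theta+\tilde\epsilon)\big]\le\tfrac1n\big(4\delta+\mathbb E\psi(\theta+\epsilon)-\mathbb E\psi(\tilde\theta+\tilde\epsilon)\big).$$

By exchangeability, $\mathbb E\psi(\theta+\epsilon)=\Delta=-\mathbb E\psi(\tilde\theta+\tilde\epsilon)$. Finally, $\alpha-\beta\ge\alpha/2$. ∎

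To compare $\Delta$ with $s$, we must bound how much $L_{\mathcal D}$ can decrease near $\theta$. The next lemma supplies a nearly best descent step that depends stably on its starting point.

**Lemma A.5.** *Let $L$ be Lipschitz and $\beta$-weakly convex, and let $\nu>0$ satisfy $\nu\ge\beta\rho^2$. There is a map $e$ with $\|e(w)\|<\rho$ such that $J(w)=L(w)-L(w+e(w))$ is nonnegative and:*

*(a) $L(w)-L(w+v)\le2J(w)+\nu$ whenever $\|v\|\le\rho$;*

*(b) $\|e(w)-e(w')\|\le3\|w-w'\|\sqrt{(J(w)+J(w')+5\nu)/\nu}$.*

*Proof.* Let $e(w)$ minimize $L(w+e)-\nu\log(1-\|e\|^2/\rho^2)$. The barrier is $(2\nu/\rho^2)$-strongly convex, so the minimizer is unique. Comparison with $e=0$ gives $J\ge0$. Comparison with $e=v/2$ gives

$$L(w+e(w))\le\tfrac12L(w)+\tfrac12L(w+v)+\tfrac18\beta\rho^2+\nu\log\tfrac43,$$

which implies (a).

Write $e=e(w)$ and $A=(1-\|e\|^2/\rho^2)^{-1}\ge1$. By optimality, $-2\nu Ae/\rho^2$ is a subgradient of $L$ at $w+e$. Then (2) gives $J(w)\ge2\nu(A-1)-\nu/2$, that is,

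$$A\le(2J(w)+5\nu)/(4\nu).\tag{4}$$

Define $e',A'$ likewise at $w'$. Put $\bar A=(A+A')/2$, $r=\|w-w'\|$ and $t=\|e-e'\|$. Adding (2) at the two points $w+e$ and $w'+e'$ yields

$$\langle Ae-A'e',\ (w+e)-(w'+e')\rangle\le\tfrac12(r+t)^2.$$

From $Ae-A'e'=\bar A(e-e')+\frac{A-A'}2(e+e')$ we obtain

$$\langle Ae-A'e',e-e'\rangle=\bar At^2+\frac{\rho^2(A-A')^2}{2AA'},\qquad\|Ae-A'e'\|\le\bar At+\rho|A-A'|.$$

Moreover, $\rho|A-A'|r\le\frac{\rho^2(A-A')^2}{2AA'}+\frac12\bar A^2r^2$. Combining these relations,

$$\bar At^2\le\bar Atr+\tfrac12\bar A^2r^2+\tfrac12(r+t)^2.$$

Since $\bar A\ge1$, we get $t^2\le4tr+(\bar A+1)r^2$, and so $t\le6r\sqrt{\bar A}$. Now (4) gives (b). ∎

**Lemma A.6.** $\Delta\le5s+56(\delta+\beta\rho^2)$.

*Proof.* Apply Lemma A.5 to $L_{\mathcal D}$ with $\nu=\delta+\beta\rho^2$. The map $e$ does not depend on the sample. Let $p=\mathbb EJ(\theta)\in[0,\rho]$. Weak convexity gives

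$$L_S(\theta)-L_S(\theta+e(\theta))\le L_S(\theta-e(\theta))-L_S(\theta)+\beta\rho^2\le(F_S-L_S)(\theta)+\nu.$$

By exchangeability, part (b) and the Cauchy–Schwarz inequality,

$$\begin{aligned}p&=\mathbb E\big[\ell(\tilde\theta,z_1)-\ell(\tilde\theta+e(\tilde\theta),z_1)\big]\\&\le\mathbb E\big[L_S(\theta)-L_S(\theta+e(\theta))\big]+2\delta+\mathbb E\|e(\theta)-e(\tilde\theta)\|\\&\le s+3\nu+3\sqrt{\nu(2p+5\nu)}\\&\le s+3\nu+\tfrac14(2p+5\nu)+9\nu.\end{aligned}$$

Thus $p\le2s+27\nu$. By (3) and part (a),

$$\Delta=s+\mathbb E(L_S-L_{\mathcal D})(\theta)+\mathbb E[L_{\mathcal D}(\theta)-L_{\mathcal D}(\theta+\epsilon)]\le s+\delta+2p+\nu\le5s+56\nu.\qquad∎$$

**Lemma A.7.** $\Delta\le C\delta+C\rho\min\{1,\sqrt{k\log(4k)/n}\}$.

*Proof.* Let $\Xi(w,v)=(L_S-L_{\mathcal D})(w+v)-(L_S-L_{\mathcal D})(w)$. By (3),

$$\Delta\le\delta+\mathbb E\,\Xi(\theta,\epsilon)\le\delta+2\rho.$$

For the second bound, let $S'$ be an independent sample. The Efron–Stein inequality, applied to each coordinate with the coupling held fixed, gives $\mathbb E\|\theta-\theta_{S'}\|^2\le n\delta^2$. For $R\ge\rho$, let $Z(R)\ge0$ be the supremum of $\Xi(w,v)$ over $\|w-\theta_{S'}\|\le R$ and $\|v\|\le\rho$.

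The center $\theta_{S'}$ is independent of $S$. The functions $\ell(w+v,\cdot)-\ell(w,\cdot)$ are bounded by $\rho$ and have covering numbers $N(t)\le(7R/t)^{2k}$ for $t\le\rho$. Dudley's bound for the mean and the Efron–Stein bound for the variance give

$$\big(\mathbb EZ(R)^2\big)^{1/2}\le C\rho\sqrt{k\log(2R/\rho)/n}.$$

Put $R_j=2^j(\rho+\sqrt n\delta)$. Then $\Pr(\|\theta-\theta_{S'}\|>R_j)\le4^{-j}$. Splitting into shells and using the Cauchy–Schwarz inequality,

$$\mathbb E\,\Xi(\theta,\epsilon)\le\mathbb EZ(R_0)+\sum_{j\ge0}2^{-j}\big(\mathbb EZ(R_{j+1})^2\big)^{1/2}\le C\rho\sqrt{\tfrac kn\log\big(2+2\sqrt n\delta/\rho\big)}.$$

With $y=\sqrt{n/k}\,\delta/\rho$, the logarithm equals $\log(2+2\sqrt ky)\le\log(4k)+y^2$. The right side is therefore at most $C\rho\sqrt{k\log(4k)/n}+C\delta$. ∎

**Proof of Theorem 3.1.** Let $M'=\min\{s+\beta\rho^2,\ \rho,\ \rho\sqrt{k\log(4k)/n}\}$. Lemmas A.4, A.6 and A.7 give $\delta^2\le C\eta(\delta+M')$, and hence $\delta\le C(\eta+\sqrt{\eta M'})$. Apply (3) and pass to the limit in Lemma A.3. Lemma A.1 supplies the remaining entry of $M$. ∎

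### A.2 Proofs of the Lower Bounds

In this subsection $G=2$. Write $\eta_0=1/(\alpha n)=\eta/4$. The condition $\rho\le G\lambda\tau^2$, or equivalently $G\rho\le n\eta$, becomes $\alpha\rho\le2$, and we assume it throughout. Fix $K=10^9$, and let $\mathrm{clip}_b$ denote projection onto $[-b,b]$.

Coordinates that the loss ignores keep their prior law and affect none of the losses. It thus suffices to construct examples in dimension at most $k$.

**Lemma A.8.** *Some one-dimensional convex problem has gap $\eta_0$. If $\rho/\sqrt n\ge2\eta_0$, another has*

$$\mathrm{gap}\ge c\sqrt{\eta_0\min\{\rho/\sqrt n,\ \lambda\rho^2/n\}}.$$

*Proof.* Let $y$ be a uniform sign and $\ell(\theta,y)=g|\theta|-y\theta$, where $g\in[0,1]$. If $m$ is the sample mean of the signs, then $\mathrm{gap}=\mathbb E[m\theta]$. For $g=0$ the posterior is $\mathcal N(m/\alpha,\tau^2)$, so the gap is $\eta_0$.

For the second claim, take $g^2=\alpha\rho/(2\sqrt n)\in[1/n,1]$. Then

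$$F_S(\theta)=\max_\pm\big\{(\pm g-m)\theta+\rho|g\mp m|\big\}=-m\theta+|g\theta-\rho\,\mathrm{clip}_g(m)|+\text{const}.$$

So $\xi=\theta/\tau$ has density proportional to $\exp(\lambda\tau m\xi-b|\xi-t|-\xi^2/2)$, where

$$b=\lambda g\tau=\sqrt{\lambda\rho/(2\sqrt n)},\qquad t=\rho\,\mathrm{clip}_g(m)/(g\tau).$$

By symmetry, consider $m\ge0$. Dropping the term $\lambda\tau m\xi$ can only decrease the mean of $\xi$. After it is dropped, integration by parts shows that the mean is

$$b\,[\Pr(\xi<t)-\Pr(\xi>t)]=b\,\frac{\mathbb E\sinh(t\zeta)}{\mathbb E\cosh(t\zeta)}\ge b\,\mathbb E\tanh(t\zeta)\ge0.$$

Here $\zeta\ge0$ has density proportional to $e^{-b\zeta-\zeta^2/2}$. The first inequality holds because the increasing functions $\tanh(t\zeta)$ and $\cosh(t\zeta)$ are positively correlated.

The unnormalized density of $\zeta$ is at most $1$, and it is at least $1/e$ on $[0,1/(1+b)]$. Hence $\zeta\ge1/(6+6b)$ with probability at least $1/2$. If $m\ge1/(2\sqrt n)$, then $t\ge b$, so the mean of $\xi$ is at least $b^2/(24+24b)$.

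Since $\mathbb Em^4\le3/n^2$, the Paley–Zygmund inequality gives $\Pr(|m|\ge1/(2\sqrt n))\ge3/16$. Thus $\mathrm{gap}\ge c\,\tau n^{-1/2}\min\{b,b^2\}$. Substituting $\tau n^{-1/2}=\sqrt{\eta_0/\lambda}$ finishes the proof. ∎

The next lemma builds the walls. It adds to a given loss $\ell_2$ a term that is nearly zero on posterior samples, but that steers them to a data-dependent point.

**Lemma A.9.** *Let $d$ be an integer and $h=\rho\sqrt{d/n}$. Assume that*

$$K^2\le d\le n,\qquad\lambda\rho\ge K\sqrt{dn},\qquad h\ge K\eta_0.\tag{5}$$

*Let $z$ range over a finite set, let $\varphi(z)\in\mathbb R^d$ satisfy $\|\varphi(z)\|_1\le1$, and put $m=\frac1n\sum_i\varphi(z_i)$. Let $\ell_2(\cdot,z)$ be convex and $1$-Lipschitz on $\mathbb R^d$. Suppose that its empirical average $R_S$ is $\Lambda$-Lipschitz, where $\Lambda=\Lambda(S)$ satisfies $\mathbb E\Lambda^2\le2/n$. Define $x^0\in\mathbb R^d$ by*

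$$x_j^0=\sqrt{\frac{n\,\eta_0h}{50\,d}}\ \mathrm{clip}_1\big(\sqrt{nd}\,m_j\big).$$

*Then there is a nonnegative convex $1$-Lipschitz loss $\ell_1$ in the variable $\theta=(x,u)\in\mathbb R^d\times\mathbb R^{12d}$, with $\ell_1(0,\cdot)=0$, such that the SA posterior of $\ell_1(\theta,z)+\ell_2(x,z)$ satisfies*

$$\text{(i)}\ \ \tfrac1n\mathbb E\|x-x^0\|^2\le96\,\eta_0h/K,\qquad\quad\text{(ii)}\ \ \mathbb E\max_z\ell_1(\theta,z)\le18\eta_0.$$

*Both expectations are over $S$ and $\theta$.*

*Proof.* **Construction.** Choose unit vectors $v_T\in\mathbb R^{12d}$, indexed by $T\in\{\pm1\}^d$, with $|\langle v_T,v_{T'}\rangle|\le1/2$ for $T\ne T'$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $4^de^{-12d/8}<1$. Put

$$a=\rho/50,\qquad\gamma^2=a\alpha/\sqrt{nd},\qquad g^2=\gamma^2d\le1/25.$$

Let $W$ consist of the unit vectors $w=(-\gamma T,\pm\sqrt{1-g^2}\,v_T)$, and write $T_w$ for the sign vector of $w$. Distinct members of $W$ have inner product at most $(1+g^2)/2\le0.52$. Define

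$$\ell_1(\theta,z)=\Big[\max_{w\in W}\big(\langle w,\theta\rangle+a\langle T_w,\varphi(z)\rangle\big)-\rho/2\Big]_+.$$

This loss is nonnegative, convex, $1$-Lipschitz, and zero at the origin.

**The sharpness-aware loss.** The perturbations $\epsilon=\rho w$ show that, for every $\theta$,

$$F_S(\theta)\ge\tfrac\rho2+\max_{w\in W}\big(\langle w,\theta\rangle+a\langle T_w,m\rangle\big)+R_S(x)-\rho\Lambda.\tag{6}$$

Because both signs of $v_T$ are available, the maximum in (6) is at least $\|am-\gamma x\|_1$. Conversely, we claim that

$$F_S(x,0)\le\tfrac\rho2+\|am-\gamma x\|_1+R_S(x)+\rho\Lambda\qquad\text{whenever }\gamma\|x\|_1\le a.\tag{7}$$

Indeed, the offsets $o_{w,z}=\langle T_w,a\varphi(z)-\gamma x\rangle$ then lie in $[-2a,2a]$. Given $\|\epsilon\|\le\rho$, let $w^*$ maximize $\langle w,\epsilon\rangle$. Every other $w$ has $\langle w,\epsilon\rangle\le\frac\rho2\|w+w^*\|\le0.9\rho$, so

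$$\langle w,\epsilon\rangle+o_{w,z}\le0.94\rho\le\rho+o_{w^*,z}.$$

Hence $\ell_1((x,0)+\epsilon,z)\le\rho/2+o_{w^*,z}$, with the same $w^*$ for all $z$. Averaging over the sample proves (7).

**Concentration.** Let $V=U_S-\min U_S$, and let $\theta^*$ be its minimizer. Convexity gives $V(\theta^*+y)/2\ge V(\theta^*+y/2)$. By a change of variables, for every $S$ the posterior satisfies

$$\mathbb Ee^{\lambda V/2}\le2^{13d},\qquad\text{and so}\qquad\mathbb EV\le19d/\lambda.\tag{8}$$

**Proof of (i).** The function $\Phi(x)=\|am-\gamma x\|_1+\frac\alpha2\|x\|^2$ is $\alpha$-strongly convex. Its minimizer has coordinates $\mathrm{clip}_{\gamma/\alpha}(am_j/\gamma)$, which equal $x_j^0$ by the choice of $\gamma$. In particular, $\gamma\|x^0\|_1\le a\|m\|_1\le a$. Applying (6) at $\theta$ and (7) at $x^0$ gives

$$V(\theta)\ge U_S(\theta)-U_S(x^0,0)\ge\tfrac\alpha2\|x-x^0\|^2-\Lambda\|x-x^0\|-2\rho\Lambda\ge\tfrac\alpha4\|x-x^0\|^2-\tfrac{\Lambda^2}\alpha-2\rho\Lambda.$$

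By (8) and (5),

$$\tfrac\alpha4\mathbb E\|x-x^0\|^2\le19d/\lambda+2\eta_0+3\rho/\sqrt n\le24h/K.$$

This is (i).

**Proof of (ii).** Apply (6) at $\theta$ and (7) at $x=0$. Using $R_S(x)-R_S(0)+\frac\alpha2\|x\|^2\ge-\Lambda^2/(2\alpha)$, we obtain

$$\max_w\langle w,\theta\rangle\le V(\theta)+2a+2\rho\Lambda+\Lambda^2/(2\alpha).$$

Since $3a\le\rho/8$ and $2\Lambda-\frac14\le4\Lambda^2$, it follows that

$$\max_z\ell_1(\theta,z)\le[V(\theta)-\rho/8]_++4\rho\Lambda^2+\Lambda^2/(2\alpha).$$

Taking expectations and using $\rho/n\le2\eta_0$ gives

$$\mathbb E\max_z\ell_1(\theta,z)\le\mathbb E[V-\rho/8]_++17\eta_0.\tag{9}$$

Finally, (5) gives $\lambda\rho\ge Kd$ and $\lambda^2\rho^2\ge K^2n$. Therefore, by (8),

$$\mathbb E[V-\rho/8]_+\le\frac2\lambda2^{13d}e^{-\lambda\rho/16}\le\frac2\lambda e^{-\lambda\rho/32}\le\frac{64}{\lambda^2\rho}\le\frac{64\rho}{K^2n}\le\eta_0.\qquad∎$$

**Proof of Theorem 3.2.** Let $d_*=\min\{n,k,\lambda^2\rho^2/n\}$ and $h_*=\rho\sqrt{d_*/n}$, so that $H\le4h_*$. If $h_*\le2K^2\eta_0$, the first example in Lemma A.8 suffices. Assume now that $h_*>2K^2\eta_0$. It is then enough to obtain $\mathrm{gap}\ge c\sqrt{\eta_0h_*}$.

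If $d_*\le K^4$, then $h_*\le K^2\min\{\rho/\sqrt n,\lambda\rho^2/n\}$, and in particular $\rho/\sqrt n\ge2\eta_0$. The second example in Lemma A.8 applies.

If $d_*>K^4$, take $d=\lfloor d_*/K^2\rfloor$. Then $13d\le k$, $h\ge h_*/(2K)$, and (5) holds. Let $z=(j,y)$ be uniform on $\{1,\dots,d\}\times\{\pm1\}$, and let $\mathbf e_j$ be the standard basis vectors. Apply Lemma A.9 with

$$\varphi(z)=y\,\mathbf e_j,\qquad\ell_2(x,z)=-yx_j.$$

Here $\Lambda=\|m\|$ and $\mathbb E\Lambda^2=1/n$. The term $\ell_2$ contributes $\mathbb E\langle m,x\rangle$ to the gap. By (ii), the term $\ell_1$ contributes at least $-18\eta_0$.

The variable $X=\sqrt{nd}\,m_j$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3+d/n\le4$, so $\mathbb E|X|^3\le2$. By the Cauchy–Schwarz inequality,

$$\mathbb E[X\,\mathrm{clip}_1(X)]\ge\mathbb E\frac{X^2}{1+|X|}\ge\frac1{\mathbb E[X^2(1+|X|)]}\ge\frac13.$$

Thus $\mathbb E\langle m,x^0\rangle\ge\frac13\sqrt{\eta_0h/50}$. By (i), $|\mathbb E\langle m,x-x^0\rangle|\le10\sqrt{\eta_0h/K}$. Also $\eta_0\le\sqrt{\eta_0h/K}$ by (5). We conclude that

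$$\mathrm{gap}\ge\Big(\frac1{3\sqrt{50}}-\frac{28}{\sqrt K}\Big)\sqrt{\eta_0h}\ge c\sqrt{\eta_0h_*}.\qquad∎$$

**Proof of Theorem 3.3.** Take $C_0=K^2$ and $d=n$, so that $h=\rho$. The hypotheses give $n\ge K^2$, $\rho\ge K\eta_0$ and $\lambda\rho\ge K^2\lambda\eta/2\ge Kn$, which is (5). Let $z=j$ be uniform on $\{1,\dots,n\}$. Apply Lemma A.9 with

$$\varphi(j)=\tfrac1{4n}\mathbf 1-\tfrac12\mathbf e_j,\qquad\ell_2(x,j)=[x_j]_+.$$

The total loss is nonnegative and vanishes at the origin. If $j$ occurs $N_j$ times in $S$, we can take $\Lambda^2=\sum_jN_j^2/n^2$, and then $\mathbb E\Lambda^2\le2/n$. The population average $R_{\mathcal D}$ of $\ell_2$ is $n^{-1/2}$-Lipschitz.

Since $nm_j=\frac14-\frac12N_j$, the coordinate $x_j^0$ is negative when $j$ occurs in $S$. Otherwise it equals $\frac14\sqrt{\eta_0\rho/50}$. Each $j$ is absent with probability $(1-1/n)^n\ge1/4$. Hence

$$R_S(x^0)=0,\qquad\mathbb ER_{\mathcal D}(x^0)\ge\tfrac1{16}\sqrt{\eta_0\rho/50}.$$

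By (i), replacing $x^0$ by $x$ changes $\mathbb E(R_{\mathcal D}-R_S)$ by at most $(1+\sqrt2)\sqrt{96\eta_0\rho/K}$. Together with (ii), this gives

$$\mathrm{gap}\ge\Big(\frac1{16\sqrt{50}}-\frac{24+18}{\sqrt K}\Big)\sqrt{\eta_0\rho}\ge\frac{\sqrt{\eta_0\rho}}{200}.\tag{10}$$

The expected test loss is at least the gap because $\ell\ge0$.

For the standard posterior, the potential $L_S+\frac\alpha2\|\cdot\|^2$ has minimum $0$. The argument for (8), applied to the $13n$ active coordinates, gives $L_S(\mathbb Q_S)\le19n/\lambda\le19\eta$. Lemma A.1 with $\rho=0$ adds at most $4\eta$. ∎

**Proof of Corollary 3.4.** The upper bound follows from Theorem 3.1 and $C\sqrt{\eta\cdot\mathrm{sharp}}\le\kappa\cdot\mathrm{sharp}+C^2\eta/(4\kappa)$.

For the converse, let $c\le1$ be the constant in Theorem 3.2. If $\kappa>c/2$, take $\rho=0$ to get $r\ge c\eta\ge c^2\eta/(2\kappa)$. Otherwise choose $\rho$ with $G\rho=c^2\eta/(4\kappa^2)\in[\eta,n\eta]$. Then $H=G\rho$ and $\mathrm{sharp}\le G\rho$, so

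$$r\ge c\sqrt{\eta G\rho}-\kappa G\rho=c^2\eta/(4\kappa).\qquad∎$$

### A.3 Proof for the Variational Posterior

**Proof of Theorem 3.5.** Write a draw from $q_S$ as $\theta_S=\mu_S+\sigma_S\odot\xi$, with one $\xi\sim\mathcal N(0,I)$ for all $S$. Up to a constant, the variational objective is

$$\lambda\,\mathbb EU_S(\mu+\sigma\odot\xi)-\sum_j\log\sigma_j.$$

It is strongly convex, and it diverges as any $\sigma_j\to0$. Its unique minimizer satisfies

$$\mathbb E\nabla U_S(\theta_S)=0,\qquad\mathbb E[\xi_j\,\partial_jU_S(\theta_S)]=\frac1{\lambda\sigma_{S,j}}.\tag{11}$$

It follows that

$$\mathbb E\big\langle\nabla U_S(\theta_S)-\nabla U_{S'}(\theta_{S'}),\theta_S-\theta_{S'}\big\rangle=\frac1\lambda\sum_j\Big(\frac1{\sigma_{S,j}}-\frac1{\sigma_{S',j}}\Big)(\sigma_{S,j}-\sigma_{S',j})\le0.$$

So $(\theta_S)$ is a monotone coupling. Equation (11) also gives, for every fixed $w$,

$$\mathbb E\langle\nabla U_S(\theta_S),\theta_S-w\rangle=k/\lambda.\tag{12}$$

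With $w=0$, this yields $\alpha\mathbb E\|\theta_S\|^2\le k/\lambda+G\,\mathbb E\|\theta_S\|$. Thus $\mathbb E\|\theta_S\|$ is bounded uniformly in $S$, and the reduction to finite support remains valid. Inequality (3) and Lemmas A.4, A.6 and A.7 now prove the upper bound.

For the lower bound, use the problem from Theorem 3.3. The unused coordinates separate in the variational objective, so we may take $k=13n$. By convexity, (12) with $w=\theta^*$ gives $\mathbb EV\le13n/\lambda$. The proof of Lemma A.9(i) is therefore unchanged. Since $13n/\lambda\le13\eta=52\eta_0$, inequality (9) gives (ii) with $69$ in place of $18$. The final bound in (10) still holds with this constant. ∎
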